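# Lopsided convergence under constraint perturbations: the exact qualification and the rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when uniform convergence of continuous constraint functions forces lopsided convergence. The setting is that of minsup problems and generalized Nash games whose actual constraints are finite-dimensional and semialgebraic, with compact solution sets. The necessary and sufficient condition combines density of strictly feasible points with the nonvanishing of certain classes in homotopy groups of spheres. The condition is decidable, and every stable homotopy class of positive degree occurs in a two-agent game with polynomial constraints. A variant is necessary and sufficient for $C^1$ approximations. For minsup problems that satisfy the condition and have a semialgebraic objective, the worst lop-distance under errors of size $\varepsilon$ is of exact order $\varepsilon^\theta$, with $\theta$ rational. The exponent is computable if the numbers of outer and inner equality constraints are each even or equal to one. In every other case, no algorithm approximates it within a constant factor, even for polynomial data.

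**Keywords** Lopsided convergence · Lop-distance · Constraint qualification · Generalized Nash games · Homotopy groups of spheres · Computability

**Mathematics Subject Classification** 49J53 · 90C31 · 90C47 · 14P10 · 55Q45

## 1 Introduction

Lopsided convergence was devised by Attouch and Wets [2] for passing to the limit in minsup problems, and Jofré and Wets [12,13] applied it to many equilibrium models. Royset and Wets [19] freed it from product domains, which admitted coupled constraints and generalized Nash games. They also proposed the lop-distance as a means of measuring rates.

Two questions remain. In practice one approximates the functions that define the constraints. When does this produce lopsided convergence, and how fast does the lop-distance then decay? For games, [19, Theorem 4.10] assumes that the constraint mappings converge and that they are either constant or relaxed by the approximation. An example there shows that the second assumption cannot simply be dropped. The recent stability theory of [5] also takes convergence of the constraint mappings as a hypothesis.

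The known answers are partial even for a single nonlinear program. With inequalities alone, the relevant condition is density of the strictly feasible points [6]. With equations, the Mangasarian–Fromovitz qualification (MFCQ) gives Lipschitz estimates [18] and characterizes persistence of the topological type [9], but it is not necessary for convergence. Sufficient conditions at degenerate solutions appear in [1], and Hölder estimates for semialgebraic problems with perturbed right-hand sides in [15].

The closest work is that of Franek and Krčál [8]. They ask whether every perturbation of a given size has *some* solution. They identify this with an extension problem for maps into spheres and deduce from [4] that it is undecidable in general. The link between persistent zeros and homotopy is classical [10], and homotopy groups of spheres give exact conditions in bifurcation theory [11]. We build on these ideas.

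We answer both questions for finite-dimensional semialgebraic constraints with compact solution sets.

- We give a qualification that is necessary and sufficient for lopsided convergence under all uniform approximations, and another for $C^1$ approximations (Theorems 4.1 and 4.2).
- The first qualification is decidable, in contrast to persistence of some solution (Theorem 4.3). It involves all positive stable stems, even when each agent's constraints are affine in that agent's strategy (Theorem 4.4).
- For minsup problems that satisfy it and have a semialgebraic objective, the worst lop-distance obeys a power law (Theorem 5.1). Computability of the exponent depends on the parity of the numbers of equations (Theorem 5.3).

Like [19], we assume no convexity. We make no claim of necessity for approximations that are required to preserve convexity.

Section 2 describes the two models. Section 3 introduces the qualification, Sect. 4 applies it to lopsided convergence, and Sect. 5 treats rates.

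Throughout, $|\cdot|$ is the maximum norm, $\mathbb B(x,r)$ is a closed ball, and $d_H$ is the Hausdorff distance. Vector inequalities hold componentwise, and $\pi_j^s$ is the $j$th stable homotopy group of spheres. Homotopies between zero-free maps are understood to be zero-free. We use Borsuk's extension theorem [10] in this form: if two zero-free maps on a closed subset of a compact set $K\subset\mathbb R^n$ are homotopic, then both or neither have a zero-free extension to $K$. Semialgebraic facts are taken from [3]. Algorithms receive their data as formulas with integer coefficients.

## 2 Motivation

A *system* on a compact box $X\subset\mathbb R^n$ is a pair of continuous semialgebraic maps $g:X\to\mathbb R^l$ and $h:X\to\mathbb R^m$ whose solution set
$$Z=\{x\in X: g(x)\le0,\ h(x)=0\}$$
lies in the interior of $X$. A *perturbation* is any continuous pair $(g',h')$, semialgebraic or not. Its *size* is its uniform distance from $(g,h)$.

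### 2.1 Minsup problems with coupled constraints

Consider
$$\min_{x\in C}\ \sup_{y\in D(x)}\varphi(x,y).$$
Here $C\ne\emptyset$ is the solution set of an *outer system* $(g,h)$ on $X$. The set $D(x)$ consists of the points $y$ in a box $Y$ with $G(x,y)\le0$ and $H(x,y)=0$, where $G,H$ are continuous and semialgebraic on $X\times Y$. For $x\in C$, we assume that these constraints form a system, the *inner system at $x$*, and that $D(x)\ne\emptyset$. The objective $\varphi$ is continuous on $X\times Y$. The bifunction $F$ is its restriction to $\{(x,y):x\in C,\ y\in D(x)\}$.

A perturbation of the problem replaces $g,h,G,H,\varphi$ by continuous functions. It is *proper* if $C'\neq\emptyset$ and $D'(x)\ne\emptyset$ for all $x\in C'$, so that $(C',D')$ describes the domain of a bifunction $F'$.

Take perturbations whose sizes tend to zero. Limits of feasible points are feasible, and the objectives converge uniformly. Lopsided convergence of $F^\nu$ to $F$ [19, Definition 3.1] therefore amounts to two conditions.

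- **(L1)** Every $x\in C$ is a limit of points $x^\nu\in C^\nu$.
- **(L2)** If $x^\nu\in C^\nu$ tends to $x$ along a subsequence, then every $y\in D(x)$ is a limit of points $y^\nu\in D^\nu(x^\nu)$ along that subsequence.

The problem is *lop-stable* if every such sequence is eventually proper and satisfies (L1) and (L2). Minsup-values then converge, and cluster points of minsup-points are minsup-points [19, Theorems 4.7 and 4.8]. For $C^1$ constraint functions, *$C^1$-lop-stability* is defined in the same way, with the constraint functions converging in the $C^1$ norm.

### 2.2 Generalized Nash games

Finitely many agents $a$ choose strategies in boxes $X_a$ and have continuous costs $c_a$. A *joint system* on $X=\prod_aX_a$ has solution set $C\ne\emptyset$. Each of its constraints is assigned to one or more agents, so constraints may be private or shared. For $x\in C$, we assume that the constraints of agent $a$, with $x_{-a}$ fixed, form a system on $X_a$. Its solution set is $D_a(x_{-a})$. The Nikaido–Isoda bifunction is
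$$F(x,y)=\sum_a\big[c_a(x)-c_a(y_a,x_{-a})\big],\qquad x\in C,\quad y\in D(x)=\prod_aD_a(x_{-a}).$$
Lop-stability now refers to perturbations of the joint system and the costs.

**A family of games.** Let $P:\mathbb R^k\to\mathbb R^m$ be a polynomial map whose only zero is the origin. In the game $\Gamma(P)$, agent 1 chooses $(v,s)\in[-3,3]^{k+m}$ and agent 2 chooses $t\in[-3,3]^m$, subject to
$$\text{agent 1: } |v|\le1,\ |s|\le2,\ s=t;\qquad\quad \text{agent 2: } |t|\le1,\ t=s+P(v).$$
With the bounds written componentwise, each constraint is affine in its agent's strategy. The feasible set is the cube $\{(0,t,t):|t|\le1\}$.

For $d\ge1$, define $P_d:\mathbb C^2\to\mathbb C\times\mathbb R$ by
$$P_d(z,w)=(2z^d\bar w,\ z^d\bar z^d-w\bar w).$$
The joint system of $\Gamma(P_d)$ violates MFCQ at every feasible point. We shall see that the game is $C^1$-lop-stable for every $d$, and lop-stable exactly when $d$ is odd.

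## 3 The qualification

A solution $x$ of a system is *robust* if $\operatorname{dist}(x,Z^\nu)\to0$ for every sequence of perturbations whose sizes tend to zero. *$C^1$-robustness* is defined analogously. In both cases the robust solutions form a closed set.

### 3.1 Definition

Call $x\in Z$ *plain* if $g(x)<0$ and $Z$ is a $C^1$ submanifold near $x$, of codimension $k$, say. Take a small compact neighborhood $U$ of $x$ on which $g<0$, together with a chart that identifies $U$ with a product of balls $B^{n-k}\times B^k$ and $Z\cap U$ with $B^{n-k}\times\{0\}$. The map $h$ is zero-free on $U\setminus Z$, which is homotopy equivalent to $S^{k-1}$. It thus determines, up to sign, a *class*
$$\alpha(x)\in\pi_{k-1}(S^{m-1}).$$

To cover small dimensions, we call the class *nonzero* when the restriction of $h$ to $\{0\}\times\partial B^k$ has no zero-free extension to $\{0\}\times B^k$. This always holds for $m=0$ and never holds for $k<m$. For $k=m\geq1$ it means that the local degree is nonzero. The property is independent of the chart and locally constant on the set of plain points. That set is semialgebraic and so has finitely many components.

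Suppose next that the system is $C^1$. A plain point has *constant rank* if $Dh$ has the same rank $\rho$ at all nearby solutions. After reordering the equations, there are local $C^1$ coordinates $(v,w)\in\mathbb R^\rho\times\mathbb R^{n-\rho}$ in which $h=(v,h_2(v,w))$. The *reduced class* is the class of
$$\hat h(w)=h_2(0,w).$$
The proof of Theorem 3.4 shows that its vanishing does not depend on the choices made.

**Definition 3.1** (*Qualification*) A system is *qualified* on an open set $O$ if the plain points are dense in $Z\cap O$ and each plain point in $O$ has nonzero class. It is *$C^1$-qualified* on $O$ if the same holds for plain points of constant rank and their reduced classes. We omit $O$ when it is the whole space.

### 3.2 Essential sets

Let $(g,h)$ be continuous, let $K\subset X$ be compact, and put $K_\varepsilon=K\cap\{g\le-\varepsilon\}$ for $\varepsilon>0$. We call $K$ *$\varepsilon$-essential* if every continuous $u:K_\varepsilon\to\mathbb R^m$ with
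$$u_i>0\ \text{ where } h_i\ge\varepsilon,\qquad u_i<0\ \text{ where } h_i\le-\varepsilon\qquad(i=1,\dots,m)\tag{1}$$
has a zero. Let $h_{[\varepsilon]}$ have components $\operatorname{sgn}(h_i)\max\{|h_i|-\varepsilon,0\}$. The next lemma is a form of the reduction in [8].

**Lemma 3.2** (Persistence and removal) *If $K$ is $\varepsilon$-essential, every perturbation of size less than $\varepsilon$ has a solution in $K$. Otherwise, some perturbation of size at most $2\varepsilon$ has no solution in $K$.*

*Proof* A perturbation of size less than $\varepsilon$ has $g'<0$ on $K_\varepsilon$, and $h'$ satisfies (1). This proves the first claim.

For the second, take a zero-free $u$ satisfying (1). Scale it and extend it to $X$ so that $|u|\le\varepsilon$. Consider $(g+\varepsilon,\ h_{[\varepsilon]}+u)$. A solution in $K$ would lie in $K_\varepsilon$. There each component of $h_{[\varepsilon]}$ is zero or has the sign of $u_i$, so $h_{[\varepsilon]}+u\ne0$. □

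We need two algorithmic results on simplicial maps of finite complexes. Homotopy of maps into a simply connected complex is decidable [7]. Extendability of a map from a subcomplex into an odd-dimensional sphere is decidable [21].

**Lemma 3.3** (Tameness) *Let continuous pairs $(g^t,h^t)$ with $m$ equations and compact sets $K^t$ depend semialgebraically on $t$. Let $T$ be a semialgebraic set of pairs $(t,\varepsilon)$ with $\varepsilon>0$. The pairs in $T$ for which $K^t$ is $\varepsilon$-essential form a semialgebraic set. A formula for this set can be computed if*

(a) *$m$ is even or $m=1$, or*

(b) *$K^t_\varepsilon$ is a box for all $(t,\varepsilon)\in T$.*

*Proof* Essentiality depends only on the homeomorphism type of $K^t_\varepsilon$ together with its subsets $A_i^\pm=K^t_\varepsilon\cap\{\pm h^t_i\ge\varepsilon\}$. By Hardt's theorem [3, Theorem 9.3.2], this type is constant on each piece of a finite semialgebraic partition of $T$. The set in question is a union of pieces.

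The partition, a sample point in each piece, and a compatible triangulation of each sample fiber can be computed. Indeed, they exist over the real algebraic numbers, and candidates can be enumerated and checked by Tarski's decision procedure.

On a sample fiber, let $u_i$ be the piecewise affine function equal to $\pm1$ at the vertices of $A_i^\pm$ and to zero at all other vertices. Then $u$ maps $A=\bigcup_i(A_i^+\cup A_i^-)$ into the boundary of $[-1,1]^m$. Any map satisfying (1) is linearly homotopic to $u$ on $A$. By Borsuk's theorem, the fiber is inessential exactly when $u|_A$ has a zero-free extension.

For $m=0,1,2$, this is decided by emptiness, connected components, and first cohomology, respectively. For larger even $m$ it is decided by [21]. In case (b) with $m\ge3$, an extension exists exactly when $u|_A$ is null-homotopic, and [7] applies. □

### 3.3 Necessity and sufficiency

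**Theorem 3.4** (Robustness of all solutions) *Let $O$ be open.*

(a) *All solutions of a system in $O$ are robust if and only if the system is qualified on $O$.*

(b) *All solutions of a $C^1$ system in $O$ are $C^1$-robust if and only if it is $C^1$-qualified on $O$.*

*Proof* Suppose all solutions in $O$ are robust in either sense. The perturbations $(g+1/\nu,h)$ show that the solutions with $g<0$ are dense in $Z\cap O$. Manifold points are dense in every semialgebraic set, so the plain points are dense. In the $C^1$ case, so are those of constant rank, because rank is lower semicontinuous and takes finitely many values. Since robust solutions form a closed set, it remains to characterize robustness at these points.

(a) Let $x$ be plain with nonzero class. A sufficiently small perturbation $h'$ is homotopic to $h$ on the boundary of any fixed small normal disc at $x$. Hence $h'$ vanishes in that disc, where also $g'<0$. Thus $x$ is robust.

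If the class is zero, then $h$ is null-homotopic on $U\setminus Z$. For every $\varepsilon>0$, its restriction to $U\cap\{|h|\ge\varepsilon\}$ therefore has a zero-free extension to $U$. So $U$ is not $\varepsilon$-essential for any $\varepsilon$, and $x$ is not robust by Lemma 3.2.

(b) Let $x$ be plain of constant rank. For a $C^1$-small perturbation, the first $\rho$ equations have a continuous solution $v=v'(w)$ on a fixed neighborhood, and $v'$ is uniformly small. The map $w\mapsto h_2'(v'(w),w)$ is uniformly close to $\hat h$. If the reduced class is nonzero, the argument in (a) gives a solution near $x$.

Suppose the reduced class is zero. Write $w=(w_1,w_2)$ in a chart on a product $V$ of balls in which the zero set of $\hat h$ is $\{w_2=0\}$. Constancy of the rank gives $D\hat h=0$ on this set. Let $\chi$ be smooth with values in $[0,1]$, zero near the origin, and one outside the unit ball. Put $\chi_\delta(w)=\chi(w_2/\delta)$. Where $|w_2|\le\delta$, we have $\hat h=o(\delta)$ and $D\hat h=o(1)$ uniformly. Consequently,
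$$\chi_\delta\hat h\to\hat h\quad\text{in } C^1(V)\text{ as }\delta\downarrow0.$$

The restriction of $\hat h$ to the support of $\chi_\delta$ in $V$ has a zero-free extension to $V$. Approximating that extension gives a smooth zero-free $u_\delta$ with $\langle u_\delta,\hat h\rangle>0$ on the support. Then $\chi_\delta\hat h+\lambda u_\delta$ is zero-free on $V$ for every $\lambda>0$. Choosing $\delta$ and then $\lambda$ small makes it as $C^1$-close to $\hat h$ as we wish.

Add its difference from $\hat h$ to $h_2$, multiplied by a fixed cutoff that equals one near $x$. This removes all solutions from a fixed neighborhood of $x$. □

### 3.4 Dependence on the formulation

Adding variables $s_i$ with defining equations $s_i=\phi_i(x)$, where the $\phi_i$ are polynomials, is usually considered harmless. So is stacking independent copies of a system. Both operations can destroy robustness.

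**Corollary 3.5** (Auxiliary variables and copies) *Consider a qualified system with $m\ge1$.*

(a) *It stays qualified after the addition of any number of auxiliary variables if and only if all its classes are nonzero in the stable groups $\pi^s_{k-m}$.*

(b) *All products of copies of it are qualified if and only if $k=m$ at every plain point.*

*Proof* In the coordinates $(x,s-\phi(x))$, the enlarged equations are $h\times\mathrm{id}$. Each new variable thus suspends the class, which proves (a).

If $k=m$ everywhere, then (b) follows because local degrees multiply and products of plain points are dense. Suppose $k>m$ at some plain point, and let $P$ be the restriction of $h$ to a normal disc there. By Nishida's theorem [16], stable classes of positive degree are nilpotent. So for some $q$, the class of $P^{\times q}\times\mathrm{id}_{\mathbb R^d}$ is zero for all large $d$. Since
$$P^{\times(q+r)}=(P^{\times q}\times\mathrm{id}_{\mathbb R^{rm}})\circ(\mathrm{id}\times P^{\times r}),$$
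the class of $P^{\times(q+r)}$ is zero for large $r$. □

The weakest qualification that survives stacking is therefore elementary: the plain points are dense, the feasible set has the expected dimension, and the local degrees are nonzero.

## 4 Consequences for lopsided convergence

### 4.1 The exact conditions

**Theorem 4.1** (Minsup problems) *A problem as in Sect. 2.1 is lop-stable if and only if the outer system and the inner systems at all $x\in C$ are qualified. For $C^1$ constraints, the same equivalence holds between the $C^1$ notions.*

*Proof* Condition (L1) for all sequences of perturbations says that all outer solutions are robust. If $x^\nu\to x\in C$, the perturbed inner constraints at $x^\nu$ converge to the inner system at $x$ in the relevant norm. Robustness of all inner solutions therefore gives (L2). By compactness, these properties also make the perturbations eventually proper.

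Conversely, a perturbation of the inner system at $x\in C$ is obtained by adding functions of $y$ to $G$ and $H$. Leave the outer system unchanged and apply (L2) with $x^\nu=x$. This shows that all inner solutions are robust. Theorem 3.4 completes the proof. □

**Theorem 4.2** (Generalized Nash games) *A game as in Sect. 2.2 is lop-stable if and only if*

(a) *the joint system is qualified, and*

(b) *for every $x\in C$ and every agent $a$, that agent's system at $x_{-a}$ is qualified on the complement of $\{x_a\}$.*

*For $C^1$ constraints, the same equivalence holds between the $C^1$ notions.*

*Proof* As before, (a) is equivalent to (L1) for all sequences. It also gives eventual properness, because $x\in D^\nu(x)$ for $x\in C^\nu$.

Assume (b), and let $x^\nu\in C^\nu$ tend to $x$. Take $y\in D(x)$. If $y_a=x_a$, choose $y_a^\nu=x_a^\nu$. Otherwise $y_a$ is robust, so it is a limit of points of $D_a^\nu(x^\nu_{-a})$. This proves (L2).

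If (b) fails, some $y_a\ne x_a$ in $D_a(x_{-a})$ is not robust. Arbitrarily small changes of the agent's system then remove all solutions from a fixed ball around $y_a$, which we may take not to contain $x_a$. Multiply these changes by a smooth cutoff that is one on the ball and zero at $x_a$. Add them to the joint system as functions of agent $a$'s strategy. The point $x$ stays feasible, and (L2) fails for $x^\nu=x$. □

**Dependence on parity.** In $\Gamma(P)$, agent 1 satisfies MFCQ and agent 2 has a single feasible strategy at each $x\in C$. Hence (b) holds. The plain points of the joint system are the feasible points with $|t|<1$. In the normal coordinates $e=s-t$ and $v$, the equations are linearly equivalent to $(e,P(v))=0$. Thus the class is, up to sign, the $m$-fold suspension of the class of $P$. If $DP(0)=0$, the reduced map is $\pm P$.

The map $P_d$ is the Hopf map preceded by a map of degree $d$. Its class is $d$ times a generator of $\pi_3(S^2)=\mathbb Z$, and it suspends to $d\bmod2$ in $\pi_6(S^5)=\mathbb Z/2$ [20]. This proves the claims made in Sect. 2.2.

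### 4.2 Decidability

**Theorem 4.3** (Deciding lop-stability) *There is an algorithm that decides, from the constraint functions, whether a problem as in Sect. 2.1 or a game as in Sect. 2.2 is lop-stable.*

*Proof* Consider a semialgebraic family of systems. By Lemma 3.2, a solution $x$ with $g(x)<0$ is robust exactly when the following holds: for all small $r>0$ there is $\varepsilon>0$ such that $g\le-\varepsilon$ on $\mathbb B(x,r)$ and this ball is $\varepsilon$-essential. The balls are boxes, so Lemma 3.3(b) yields a formula for the set of these solutions.

By the proof of Theorem 3.4, a system is qualified on $O$ exactly when that set is dense in $Z\cap O$. The conditions in Theorems 4.1 and 4.2 thereby become explicit first-order sentences, which Tarski's procedure decides. □

### 4.3 Every stable class occurs

The homotopy groups in Definition 3.1 are needed even for the games $\Gamma(P)$.

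**Theorem 4.4** (Realization) *For every $j\ge1$ and $\alpha\in\pi_j^s$, there is a homogeneous polynomial map $P$ such that the joint system of $\Gamma(P)$ has stable class $\pm\alpha$. This game is lop-stable if and only if $\alpha\ne0$.*

*Proof* We first represent $\pm\alpha$ by an even map between spheres. This is a known consequence of the Kahn–Priddy theorem, cf. [17], and we include an argument.

The transfer $\pi_j^s(\mathbb{RP}^\infty_+)\to\pi_j^s$ sends a framed manifold with a double cover to that cover. By [14], its image contains the 2-primary part. Trivial covers account for the odd part. Hence $\alpha$ is represented by a double cover $\tilde M\to M$ of a closed framed $j$-manifold, with the lifted framing.

Choose an odd map $\phi:\tilde M\to S^{j+1}$. For a large power of two $k$, Hurwitz–Radon matrices give an odd map $\gamma:S^{j+1}\to O(k)$. Embed $M$ in $\mathbb{RP}^{k-1}$ so that its preimage in $S^{k-1}$ is $\tilde M$. The bundle
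$$T\mathbb{RP}^{k-1}\oplus\mathbb R=(S^{k-1}\times\mathbb R^k)/\pm$$
is trivialized over $M$ by $[x,v]\mapsto\gamma(\phi(x))v$. Together with the framing of $M$, this frames the normal bundle of $M$, whose rank exceeds $j+1$.

The Pontryagin–Thom construction gives a map $\mathbb{RP}^{k-1}\to S^{k-j-1}$. Its lift to $S^{k-1}$ is even and corresponds to $\tilde M$, with the framing twisted by $\gamma\circ\phi$. The twist is null-homotopic because $\dim\tilde M<j+1$. The lift therefore represents $\pm\alpha$.

Approximate the lift on the Euclidean sphere by an even polynomial map. Multiply its homogeneous parts by powers of $\sum_iv_i^2$ to give them equal degree. The result $P$ vanishes only at the origin, and its class lies in the stable range. The discussion after Theorem 4.2 completes the proof. □

**Forbidden dimensions.** The feasible set of $\Gamma(P)$ has dimension $j$ less than a count of equations predicts. By the tables in [20], lop-stable games realize $j=1,2,3$ and $6\le j\le11$. For $j=4,5,12$ the stable group is zero. No qualified system with $m\ge j+3$ equations has a plain point of codimension $m+j$ for these values.

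## 5 Quantification

Let $f(x)=\sup_{y\in D(x)}\varphi(x,y)$, for $x\in C$, be the sup-projection of $F$. The lop-distance of [19] is
$$dl^{\rm lop}(F',F)=\int_0^\infty \sup_{|x-\bar x|\le\rho,\ |\beta|\le\rho}\big|\operatorname{dist}((x,\beta),\operatorname{epi}f')-\operatorname{dist}((x,\beta),\operatorname{epi}f)\big|\,e^{-\rho}\,d\rho,$$
where $\bar x\in X$ is fixed. The formula makes sense whether or not $f'$ is lower semicontinuous.

Let $\Delta(\varepsilon)$ be the supremum of this distance over perturbations of size at most $\varepsilon$. Let $e(\varepsilon)$ be the corresponding supremum of $d_H(\operatorname{epi}f',\operatorname{epi}f)$. We set both to $\infty$ if one of these perturbations is improper.

The supremum under the integral never exceeds the Hausdorff distance. It equals that distance once $\rho$ exceeds the diameter of $X$ and a bound on $|f|$ and $|f'|$. Thus $\Delta$ and $e$ agree up to constant factors for small $\varepsilon$. For a lop-stable problem both tend to zero, by [19, Theorem 4.4] and compactness.

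### 5.1 The power law

**Theorem 5.1** (Exact order) *Consider a problem as in Sect. 2.1 that is lop-stable and has a semialgebraic objective. There are $c>0$ and a rational $\theta\in(0,1]$ such that*
$$c^{-1}\varepsilon^\theta\le\Delta(\varepsilon)\le c\,\varepsilon^\theta\quad\text{for all small }\varepsilon>0.$$

*Proof* We compare $e$ with a semialgebraic function. Take $\varepsilon$ so small that all perturbations of size at most $2\varepsilon$ are proper. The *relaxation* $(g-\varepsilon,h_{[\varepsilon]})$ has size at most $\varepsilon$ and solution set $C_\varepsilon=\{g\le\varepsilon,\ |h|\le\varepsilon\}$. Define $D_\varepsilon(x)$ likewise, and put
$$f^+_\varepsilon(x)=\sup_{y\in D_\varepsilon(x)}\varphi(x,y)+\varepsilon,$$
$$f^-_\varepsilon(x)=\sup\big\{\beta:\ \{y\in Y:\varphi(x,y)\ge\beta\}\text{ is $\varepsilon$-essential for }(G,H)(x,\cdot)\big\}-\varepsilon.$$
Lemma 3.2 and properness make $f^-_\varepsilon$ finite on $C_\varepsilon$. For $x\in C$ and $r\ge0$, let
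$$K(x,r)=\operatorname{cl}\{x'\in X\cap\mathbb B(x,r):f^+_\varepsilon(x')\le f(x)+r\}.$$
Define $\omega=\max\{\omega_1,\omega_2\}$ by
$$\omega_1(\varepsilon)=\sup_{x\in C_\varepsilon}\operatorname{dist}\big((x,f^-_\varepsilon(x)),\operatorname{epi}f\big),$$
$$\omega_2(\varepsilon)=\sup\{r\geq0: K(x,r)\text{ is not $\varepsilon$-essential for }(g,h)\text{ for some }x\in C\}.$$
We claim that
$$e(\varepsilon/2)\le\omega(\varepsilon)\le e(2\varepsilon).\tag{2}$$

Take a perturbation of size at most $\varepsilon/2$. Then $C'\subset C_\varepsilon$, and $f'\ge f^-_\varepsilon$ on $C'$ by Lemma 3.2. So $\operatorname{epi}f'$ lies within $\omega_1(\varepsilon)$ of $\operatorname{epi}f$. If $x\in C$ and $r>\omega_2(\varepsilon)$, then $K(x,r)$ contains some $x'\in C'$. Every $y\in D'(x')$ belongs to $D_\varepsilon(x'')$ for all $x''$ near $x'$. Hence $f'(x')\le f(x)+r$. This proves the first inequality.

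Next fix $x\in C_\varepsilon$ and $\beta>f_\varepsilon^-(x)+\varepsilon$. Relax the outer system and lower $\varphi$ by $\varepsilon$. By Lemma 3.2, perturb the inner constraints so that no solution at $x$ has $\varphi(x,y)\ge\beta$. Then $(x,\beta-\varepsilon)\in\operatorname{epi}f'$. It follows that $\omega_1(\varepsilon)\le e(2\varepsilon)$.

Finally, suppose $K(x,r)$ is not $\varepsilon$-essential. Relax the inner constraints, raise $\varphi$ by $\varepsilon$, and remove all outer solutions from $K(x,r)$. Now $f'=f^+_\varepsilon$ on $C'$, so $(x,f(x))$ is at distance at least $r$ from $\operatorname{epi}f'$. This proves (2).

By Lemma 3.3 and quantifier elimination, $\omega$ is semialgebraic. It tends to zero by (2). Lowering $\varphi$ by a constant shows that $e(\varepsilon)\ge\varepsilon$. The Puiseux expansion of $\omega$ therefore has a rational leading exponent $\theta\in(0,1]$, and (2) gives the result. □

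We shall use the standard estimates for a $C^1$ system that satisfies MFCQ at all its solutions. A point that violates the constraints by at most $\varepsilon$ lies within $O(\varepsilon)$ of $Z$ [18]. Conversely, a continuous perturbation of size $\varepsilon$ has a solution within $O(\varepsilon)$ of each point of $Z$. To see the latter, move $O(\varepsilon)$ along the Mangasarian–Fromovitz direction and apply Brouwer's theorem on a transversal disc. The constants are uniform over compact families.

**Corollary 5.2** (Rates for games) *Let a lop-stable game have $C^1$ constraints and Lipschitz costs. Suppose that, for every $x\in C$, each agent's system satisfies MFCQ at all its solutions. Then its worst lop-distance under perturbations of size at most $\varepsilon$ is of exact order $\varepsilon^\theta$ for a rational $\theta\in(0,1]$.*

*Proof* The estimates give $d_H(D'(x'),D(x))=O(\varepsilon+|x'-x|)$ for $x'$ near $x\in C$. The distance between the epigraphs thus lies between $d_H(C',C)$ and $O(d_H(C',C)+\varepsilon)$. Relaxation shows that the worst $d_H(C',C)$ is at least a constant times $\varepsilon$. Apply Theorem 5.1 with the joint system as outer system, $D\equiv[-1,1]$, and $\varphi=0$. □

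### 5.2 Computing the exponent

For perturbations of the right-hand sides alone, the exponent can be found by quantifier elimination. For perturbations of the functions, the answer depends on the number of equations. We use the following theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [4]. For each odd $m\ge3$, no algorithm decides whether a simplicial map $A\to S^{m-1}$ extends continuously to a given finite complex $N\supset A$.

**Theorem 5.3** (Parity dichotomy) *Consider the problems of Theorem 5.1 with $m$ outer and $m'$ inner equations.*

(a) *If each of $m,m'$ is even or equal to one, then $\theta$ is computable.*

(b) *Otherwise, there is no algorithm that computes $\theta$ within a fixed multiplicative factor, even for polynomial data.*

*Proof* In case (a), Lemma 3.3(a) gives a formula for $\omega$. Enumerate the positive rationals $\theta$ and test, by Tarski's procedure, whether $\omega$ is of order $\varepsilon^\theta$.

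For (b), let $\mu\ge3$ be an odd one of the numbers $m,m'$. From an instance $A\to S^{\mu-1}$, $A\subset N$, of the extension problem we build a qualified system with $\mu$ equations. Its rate will reveal whether the map extends.

*Step 1: a polynomial model.* Place $N$ in $[0,1]^n$. We choose rational polynomials $\kappa,\psi:\mathbb R^n\to\mathbb R$ and $p:\mathbb R^n\to\mathbb R^\mu$, and write
$$W=\{\xi\in[-3,3]^n:\kappa(\xi)\le0\},\qquad W^+=\{\xi\in W:\psi(\xi)\ge0\}.$$
We require the following.

1. We have $\kappa<0$ on $N$ and $\psi>0$ on $A$, and $p|_A$ is linearly homotopic to the given map.
2. The set $W$ lies in $(-2,2)^n$ and retracts onto $N$. The set $W^+$ can be deformed into $A$ within $W\setminus p^{-1}(0)$.
3. Zero is a regular value of $p$ and of $(\kappa,p)$.

To obtain such polynomials, let $p$ approximate the given map and let $\kappa$ approximate $\operatorname{dist}(\cdot,N)-\eta$ for a small $\eta>0$. Adjust them by small constants to ensure condition 3. Then let $\psi$ approximate $\eta'-\operatorname{dist}(\cdot,A)$ for a much smaller $\eta'>0$. Condition 2 holds because polyhedra are neighborhood retracts. The retractions and the deformation can be taken semialgebraic, so an exhaustive search finds suitable data.

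If $p$ has no zero in $W$, the given map extends. We can recognize and discard such instances.

If the map extends over $N$, compose an extension with the retraction. The result is zero-free on $W$ and homotopic to $p$ on $W^+$. By Borsuk's theorem,
$$\text{there is a zero-free continuous }\tilde p:W\to\mathbb R^\mu\text{ with }\tilde p=p\text{ on }W^+.\tag{3}$$

*Step 2: the system.* Fix an integer $R\ge1$, and let $d\geq1$ bound the degrees of $\kappa,\psi,p$. Set
$$s=10R,\qquad b=2Rs,\qquad q=d+4R,\qquad L=s(d+q).$$
Then
$$L\ge s(d+1)+2b,\qquad bq\ge RL,\qquad L+2bq\le sL/2.\tag{4}$$
The variables are $(t,u,z)\in\mathbb R\times\mathbb R^n\times\mathbb R$, in a large box. Abbreviate
$$\xi=u/t^s,\qquad \zeta=z/t^s,\qquad \sigma=\zeta(\zeta-\psi(\xi))/t^{2b}.$$
For a constant $M$ chosen below, consider
$$\begin{gathered}0\le t\le1,\qquad |u|\le2t^s,\qquad 0\le z\le Mt^s,\\ t^L\kappa(\xi)\le0,\qquad t^L\le t^L\sigma\le2t^L,\qquad h:=t^L\zeta^qp(\xi)=0.\end{gathered}\tag{5}$$
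By the choice of $L$, all these constraints are polynomial in $(t,u,z)$.

For $0<t\le2$, $|\xi|\le3$, and $1/2\le\sigma\le3$, put
$$\zeta=\tfrac12\Big(\psi(\xi)+\sqrt{\psi(\xi)^2+4\sigma t^{2b}}\Big),\qquad \Phi(t,\xi,\sigma)=(t,t^s\xi,t^s\zeta).$$
The map $\Phi$ is Lipschitz. Choose an integer $M$ with $\zeta\le M-1$ on this range. Below, $c$ denotes positive constants that depend only on the system. Both roots of $\zeta(\zeta-\psi)=\sigma t^{2b}$ have modulus at least $ct^{2b}$. The positive root satisfies
$$\zeta\ge\psi(\xi),\qquad\text{and}\qquad \zeta\le2t^b\ \text{ if }\psi(\xi)\le0.\tag{6}$$

The inequalities in (5) define the set
$$E=\{0\}\cup\Phi\big((0,1]\times W\times[1,2]\big).$$
The solution set $Z$ consists of the origin and the points with $p(\xi)=0$. By condition 3, the solutions with $0<t<1$, $\kappa(\xi)<0$, and $1<\sigma<2$ are dense in $Z$. At these points all inequalities are strict and $Dh$ is surjective. Hence (5) is qualified, whether or not the given map extends.

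*Step 3: the map extends.* Let $r>0$ be small. Take a continuous cutoff $\chi$ that is one for $t\le r$ and zero for $t\ge2r$. On $E$, add to $h$ the function
$$\chi(t)\,t^L\zeta^q\,(\tilde p-p)(\xi),$$
with value zero at the origin. By (3), (4), and (6), it is bounded by a constant times $r^{(R+1)L}$. Extend it to the box with the same bound. Also replace $t\ge0$ by $t\ge r^{(R+1)L}$. All solutions of the resulting system have $t>r$. Thus
$$\text{some perturbation of size at most }\varepsilon\text{ has } t\ge c\,\varepsilon^{1/((R+1)L)}\text{ at all its solutions.}\tag{7}$$

*Step 4: the map does not extend.* Take any perturbation of size at most $\varepsilon$, with $\varepsilon$ small, and put $\delta=\varepsilon^{1/L}$. We show that
$$d_H(Z',Z)=O(\delta).\tag{8}$$

First consider points with $t\ge\delta^{1/s}$. By (4), the factors $t^L$ and $t^L\zeta^q$ are then at least $c\sqrt\varepsilon$. A point of $Z'$ in this range has $|\xi|\le3$, and its $\sigma$ lies within $O(\sqrt\varepsilon)$ of $[1,2]$. The inequality $z\ge-\varepsilon$ excludes the negative root. The point is therefore $\Phi(t,\xi,\sigma)$, where $\xi$ violates the system $(\kappa,p)$ by $O(\sqrt\varepsilon)$. That system satisfies MFCQ by condition 3, so the point lies within $O(\sqrt\varepsilon)$ of $Z$.

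Conversely, take a point $\Phi(t,\xi,\sigma)\in Z$ in this range. Replace $t$ by $\min\{t,1-\varepsilon\}$, and move $\sigma$ by $O(\sqrt\varepsilon)$ so that its two bounds hold with slack $\varepsilon$. The bounds on $u$ and $z$ have slack at least $ct^L>\varepsilon$. After division by the factors above, the remaining constraints are an $O(\sqrt\varepsilon)$-perturbation of $(\kappa,p)$. They have a solution within $O(\sqrt\varepsilon)$ of $\xi$. Since $\sqrt\varepsilon\le\delta$, this settles the first range.

Now let $K\delta\le t\le\delta^{1/s}$, with $K$ a large constant. On $\Phi(t,N,3/2)$ all inequalities in (5) have slack at least $ct^L$. On $\Phi(t,A,3/2)$ we have $|h|\ge ct^L$ by (6). Choose $K$ so that these bounds exceed $\varepsilon$. Then
$$\xi\mapsto h'(\Phi(t,\xi,3/2))$$
is homotopic to $p$ on $A$, so it has a zero in $N$. Hence $Z'$, like $Z$, has a point at every height $t$ in this interval.

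Every point of $Z$ or $Z'$ with $t\le\delta^{1/s}$ has $t\ge-\varepsilon$ and $|(u,z)|=O(\delta)$. It therefore lies within $O(\delta)$ of a point of the other set at height $\max\{t,K\delta\}$. This proves (8).

*Step 5: conclusion.* If $\mu=m$, use (5) as the outer system with $\varphi=0$. Otherwise use it as the inner system, independent of $x$, with $\varphi=-t$. On the other level, use a linear system that satisfies MFCQ and has the required number of equations. The problem is lop-stable by Theorem 4.1. Since the origin belongs to $Z$, (7) and (8) give
$$\theta\le\frac1{(R+1)L}\ \text{ if the map extends},\qquad \theta\ge\frac1L\ \text{ if it does not}.$$
An algorithm that finds $\theta$ within a factor $\lambda$ would distinguish the two cases when $R\ge\lambda^2$. This contradicts [4]. □

A positive lower bound on $\theta$ can still be computed in every case. The partitions in Lemma 3.3 leave finitely many candidates for $\omega$, and the smallest positive exponent among them is such a bound. Thus an algorithm can decide lop-stability and certify a Hölder rate for every problem in Theorem 5.1. It can find the exact rate precisely for the numbers of equations listed in Theorem 5.3(a).

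## References

1. Arutyunov, A.V., Zhukovskiy, S.E.: Stability of real solutions to nonlinear equations and its applications. Proc. Steklov Inst. Math. **323** (2023)
2. Attouch, H., Wets, R.J-B: Convergence des points min/sup et de points fixes. C. R. Acad. Sci. Paris **296**, 657–660 (1983)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Čadek, M., Krčál, M., Matoušek, J., Vokřínek, L., Wagner, U.: Extendability of continuous maps is undecidable. Discrete Comput. Geom. **51**, 24–66 (2014)
5. Cotrina, J., Fierro, R., López, R.: Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence. arXiv:2608.25789 (2026)
6. Evans, J.P., Gould, F.J.: Stability in nonlinear programming. Oper. Res. **18**, 107–118 (1970)
7. Filakovský, M., Vokřínek, L.: Are two given maps homotopic? An algorithmic viewpoint. Found. Comput. Math. **20**, 311–330 (2020)
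8. Franek, P., Krčál, M.: Robust satisfiability of systems of equations. J. ACM **62**(4) (2015)
9. Guddat, J., Jongen, H.Th., Rückmann, J.: On stability and stationary points in nonlinear optimization. J. Austral. Math. Soc. Ser. B **28**, 36–56 (1986)
10. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
11. Ize, J.: Necessary and sufficient conditions for multiparameter bifurcation. Rocky Mountain J. Math. **18**, 305–337 (1988)
12. Jofré, A., Wets, R.J-B: Variational convergence of bivariate functions: lopsided convergence. Math. Program. **116**, 275–295 (2009)
13. Jofré, A., Wets, R.J-B: Variational convergence of bifunctions: motivating applications. SIAM J. Optim. **24**, 1952–1979 (2014)
14. Kahn, D.S., Priddy, S.B.: Applications of the transfer to stable homotopy theory. Bull. Am. Math. Soc. **78**, 981–987 (1972)
15. Lee, J.H., Pham, T.-S.: Openness, Hölder metric regularity, and Hölder continuity properties of semialgebraic set-valued maps. SIAM J. Optim. **32**, 56–74 (2022)
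16. Nishida, G.: The nilpotency of elements of the stable homotopy groups of spheres. J. Math. Soc. Japan **25**, 707–732 (1973)
17. Randall, D.: F-projective homotopy and F-projective stable stems. Duke Math. J. **42**, 99–104 (1975)
18. Robinson, S.M.: Stability theory for systems of inequalities, part II: differentiable nonlinear systems. SIAM J. Numer. Anal. **13**, 497–513 (1976)
19. Royset, J.O., Wets, R.J-B: Lopsided convergence: an extension and its quantification. Math. Program. **177**, 395–423 (2019)
20. Toda, H.: Composition Methods in Homotopy Groups of Spheres. Princeton University Press, Princeton (1962)
21. Vokřínek, L.: Decidability of the extension problem for maps into odd-dimensional spheres. Discrete Comput. Geom. **57**, 1–11 (2017)
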